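# Divergence of the Dual-IMU Riccati Observer on Exact Data: Sharp Rates for Position Measurements and Instability for Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative pose and velocity of two vehicles carrying Inertial Measurement Units (IMUs) can be estimated by a Riccati observer in $\mathbb R^{15}$, which converges exponentially under uniform observability (UO). This paper studies its error when the data are exact and UO is not assumed. Let the tuning matrices be bounded and uniformly positive definite, and let $\kappa$ be the ratio of the spectral bounds of the process weight $V$. For position measurements and bounded target acceleration, the attitude, velocity and position errors are $O(t^{\alpha})$, $O(t^{\alpha-1/5})$ and $O(t^{\alpha-2/5})$, where $\alpha=\frac12-\frac{\sqrt\kappa}{1+\kappa}$. For every $\kappa>1$, a constant diagonal $V$ shows that none of these exponents can be lowered. For bearing measurements, we show that every constant tuning admits a bounded motion along which the position and attitude errors are unbounded for almost every initial error. Both the bearing and the target acceleration are persistently exciting along this motion.

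## 1. Introduction

Treating the nine entries of a rotation matrix as independent states turns several attitude and navigation problems into linear time-varying ones (Batista et al., 2012). For two vehicles with IMUs, Martinelli (2018) used this idea to obtain a linear system for the relative state. Melis et al. (2026) designed the corresponding Riccati observer in $\mathbb R^{15}$ and gave excitation conditions for its convergence with position or bearing outputs. These conditions involve the motion of the target, which the observing vehicle does not control. When the excitation is suspended in their simulations, they report that the attitude error stalls and the position estimate diverges.

This raises the question of how much harm weak excitation can do. Without any correction, the attitude error has constant norm. Can corrections computed from exact measurements make it unbounded?

The stability theory of Riccati observers assumes UO (Hamel and Samson, 2017) or uniform detectability (Anderson and Moore, 1981), and so does not answer this question. The closest results known to us concern parameter estimation. Cao and Schwartz (2004) analyze the Kalman estimator in the presence of an unexcited subspace and characterize the boundedness of its covariance. Sethares et al. (1986) show that decaying excitation can make gradient estimates drift under disturbances. A recent preprint (arXiv:2612.43248) treats non-uniformly observable systems with new algebraic observers. Here the observer is left unchanged, there are no disturbances, and the object of study is the error itself.

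We prove three results.

1. For position outputs, the errors obey explicit power bounds that require no excitation. With an isotropic tuning and bounded target acceleration, the attitude error stays bounded and the position and velocity errors tend to zero.
2. For every $\kappa>1$ the exponents are optimal. In particular, the velocity error converges for all bounded target accelerations if $\kappa<9$, and it can be unbounded if $\kappa>9$.
3. For bearing outputs, no constant tuning prevents divergence. It is enough that the target follows a generic periodic horizontal path while the body settles into a hover with a suitable vanishing sway.

Section 2 recalls the Hamiltonian system associated with the observer, and Section 3 sets out the model. The theorems are stated in Section 4 and applied to a ship scenario in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2. Preliminary Material

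### 2.1 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $\pi_y=I_3-yy^\top$ for a unit vector $y$. The mean of a periodic function $f$ is $\langle f\rangle$. Vectors of $\mathbb R^{15}$ are identified with triples in $\mathbb R^3\times\mathbb R^3\times\mathbb R^{3\times3}$ by stacking columns. The letters $c$ and $K$ denote positive constants that are independent of time and may change from line to line.

### 2.2 Riccati observers and their Hamiltonian system

For continuous $A(t)$ and $C(t)$, the error of a Riccati observer satisfies

$$
\dot x=(A-PC^\top DC)x,\qquad \dot P=AP+PA^\top-PC^\top DCP+V,\qquad P(0)\succ0. \tag{1}
$$

Throughout, $V(t)$ and $D(t)$ are continuous, bounded and uniformly positive definite. Then $P(t)$ exists and is positive definite for all $t\ge0$, whether or not $(A,C)$ is observable.

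We use the classical Hamiltonian system of least-squares filtering (see Willems, 2004, for the deterministic viewpoint):

$$
\dot X=AX+V\eta,\qquad \dot\eta=-A^\top\eta+C^\top DCX. \tag{2}
$$

Differentiation shows that $X-P\eta$ solves the error equation in (1), and that

$$
\frac{d}{dt}\,\eta^\top X=\Theta:=\eta^\top V\eta+(CX)^\top DCX\ge0. \tag{3}
$$

Given an error trajectory $x$ and a time $T$, the *terminal solution* is the solution of (2) with $X(T)=x(T)$ and $\eta(T)=0$. For this solution, set

$$
E_T(t):=\int_t^T\Theta\,ds=-\eta(t)^\top X(t).
$$

By uniqueness, $x=X-P\eta$ on $[0,T]$. At time zero this gives

$$
x^\top P^{-1}x=X^\top P^{-1}X+2E_T(0)+\eta^\top P\eta .
$$

Hence, with $K$ depending only on $P(0)$,

$$
|X(0)|^2+|\eta(0)|^2+E_T(0)\le K|x(0)|^2. \tag{4}
$$

## 3. Problem Description

The body and the target have positions $p_B,p_T$, attitudes $Q_B,Q_T\in\mathbf{SO}(3)$ and accelerometer readings $a_B,a_T$. They satisfy $\ddot p_i=Q_ia_i+ge_3$, with $g\neq0$. The body angular velocity is $\Omega$, and the target gyroscope provides $Z=Q_T(0)^\top Q_T$. All inputs are continuous. A motion is called *bounded* if the positions, velocities, accelerations and angular velocities of both vehicles are bounded.

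The variables $\xi=Q_B^\top(p_B-p_T)$, $\nu=Q_B^\top(\dot p_B-\dot p_T)$ and $\Gamma=Q_B^\top Q_T(0)$ obey

$$
\dot\xi=-\Omega_\times\xi+\nu,\qquad \dot\nu=-\Omega_\times\nu+a_B-\Gamma Za_T,\qquad \dot\Gamma=-\Omega_\times\Gamma. \tag{5}
$$

The observer of Melis et al. (2026) is the Riccati observer for (5), with $\Gamma$ regarded as an arbitrary matrix. Denote its errors (true value minus estimate) by $\tilde\xi,\tilde\nu,\tilde\Gamma$. We call $\tilde\Gamma$ the attitude error.

We work with $x=(Q_B\tilde\xi,\;Q_B\tilde\nu,\;Q_B\tilde\Gamma Q_T(0)^\top)$ and rotate the output by $Q_B$. This orthogonal change of variables preserves the form of (1), the norms of the three errors, and the spectra of $V$ and $D$. For $X=(p,v,G)$ it gives

$$
AX=(v,\,-Ga,\,0),\qquad CX=\begin{cases}p&\text{(position output)},\\ \pi_y\,p&\text{(bearing output)},\end{cases} \tag{6}
$$

where $a=\ddot p_T-ge_3$ and $y=(p_B-p_T)/|p_B-p_T|$. For $\eta=(\eta_p,\eta_v,H)$ we have $-A^\top\eta=(0,-\eta_p,\eta_va^\top)$.

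The target acceleration and the bearing are *persistently exciting* if there are $\delta,\mu>0$ such that, respectively,

$$
\int_t^{t+\delta}aa^\top ds\succeq\mu I_3,\qquad \int_t^{t+\delta}\pi_y\,ds\succeq\mu I_3\qquad\text{for all }t\ge0. \tag{7}
$$

For either output, (4) and the Cauchy–Schwarz inequality give $|\tilde\Gamma(t)|\le K\sqrt{1+t}\,|x(0)|$. The problem is to decide how much of this growth can occur.

## 4. Error Growth Analysis

### 4.1 Position measurements

**Definition 1.** The tuning has *spread at most $\kappa$* if there are constants $0<\lambda_-\le\lambda_+=\kappa\lambda_-$ such that one of the following holds for all $t$:

- the spectrum of $V(t)$ lies in $[\lambda_-,\lambda_+]$;
- $V(t)$ is block diagonal with blocks of sizes 6 and 9, and the spectrum of the second block lies in $[\lambda_-,\lambda_+]$.

Define

$$
\alpha=\alpha(\kappa):=\frac12-\frac{\sqrt\kappa}{1+\kappa}\in\Big[0,\frac12\Big). \tag{8}
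$$

**Theorem 1** (*Bounds without excitation*). Consider the position output and a tuning of spread at most $\kappa$. For every motion and all $t\ge0$,

$$
|\tilde\Gamma(t)|\le K(1+t)^{\alpha}|x(0)|,
$$

where $K$ depends only on $P(0)$ and the spectral bounds of $V$ and $D$. If $|a_T|\le\bar a$, then also

$$
|\tilde\nu(t)|\le K(1+t)^{\alpha-1/5}|x(0)|,\qquad |\tilde\xi(t)|\le K(1+t)^{\alpha-2/5}|x(0)|,
$$

where $K$ depends in addition on $\bar a$.

The proof is given in Appendix 7.1.

**Theorem 2** (*Optimality of the exponents*). Consider the position output with $D=I_3$. For every $\kappa>1$ there is a constant diagonal $V$, in the coordinates of (5), with condition number $\kappa$ and the following property. For every $\beta\in(0,\alpha)$ and every $P(0)$, there is a smooth bounded motion along which each of

$$
t^{-\beta}|\tilde\Gamma(t)|,\qquad t^{1/5-\beta}|\tilde\nu(t)|,\qquad t^{2/5-\beta}|\tilde\xi(t)|
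$$

is unbounded as $t\to\infty$, for almost every initial error.

The proof is given in Appendix 7.2. The attitude error grows when the body yaws back and forth while the target comes to rest with an oscillation of amplitude $O(1/t)$. A weight that is constant in the body frame is then periodic in the inertial frame, and it resonates with the target's oscillation. Rare short maneuvers transfer the accumulated error to the velocity and the position. The role of anisotropy resembles that in De Giorgi's (1968) unbounded extremals of vector variational problems.

Solving $\alpha=1/5$ and $\alpha=2/5$ gives the following thresholds.

**Corollary 1.** For the position output and bounded target acceleration:

| Error | For every motion and every tuning of spread at most $\kappa$ | Unbounded for some such motion and tuning |
|---|---|---|
| attitude | bounded if $\kappa=1$ | if $\kappa>1$ |
| velocity | tends to zero if $\kappa<9$ | if $\kappa>9$ |
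| position | tends to zero if $\kappa<49+20\sqrt6\approx98$ | if $\kappa>49+20\sqrt6$ |

### 4.2 Bearing measurements

With bearings, an isotropic tuning no longer protects the observer. Let $q=(q_1,q_2,0)^\top$ be a smooth periodic path of zero mean, and let $\hat q$ be a primitive of $q$. We assume that

$$
1,\ q_1,\ q_2,\ q_1^2,\ q_1q_2,\ q_2^2,\ \hat q_1\quad\text{are linearly independent functions.} \tag{9}
$$

Fix a hovering point $p_0$ with $e_3^\top p_0\ne0$. For a smooth $w:\mathbb R\to\mathbb R^3$ with the same period as $q$, consider the motion with constant attitudes and

$$
p_T(t)=q(t),\qquad p_B(t)=p_0+\frac{\epsilon\,w(t)}{1+t}. \tag{10}
$$

**Theorem 3** (*Divergence for every constant tuning*). Consider the bearing output, assume (9), and let $V,D\succ0$ be any constant matrices. There is a nonzero continuous periodic function $f:\mathbb R\to\mathbb R^3$ such that, whenever $k:=\langle f^\top w\rangle>0$ and $\epsilon>0$ is small enough, the motion (10) has the following properties.

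1. Both conditions in (7) hold, and $(A,C)$ is observable on some finite interval.
2. There is $\beta=k\epsilon+O(\epsilon^2)>0$ such that, for every $P(0)$ and every initial error outside a proper subspace,
$$
\limsup_{t\to\infty}\;t^{-\beta}\min\big(|\tilde\xi(t)|,|\tilde\Gamma(t)|\big)>0 .
$$

The proof is given in Appendix 7.3. For every $w$ outside a hyperplane, the theorem applies to either $w$ or $-w$.

The result is consistent with Lemma 2 of Melis et al. (2026), whose Schur complement condition fails along (10). It shows that this condition cannot be replaced by (7), even if only boundedness of the error is required.

**Remark 1.** The growth is caused by the additive weight $V$. If $V$ is replaced by a forgetting term $\lambda P$ with $\lambda\ge0$, the standard least-squares formula reads

$$
x(t)=\Phi(t)\Big(P(0)^{-1}+\int_0^te^{\lambda s}\Phi^\top C^\top DC\Phi\,ds\Big)^{-1}P(0)^{-1}x(0),
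$$

where $\dot\Phi=A\Phi$ and $\Phi(0)=I$. Since $\Phi$ preserves the attitude component, $\tilde\Gamma$ is then bounded for both outputs and all motions. However, $P$ may grow exponentially.

## 5. Example

Consider a multirotor above a ship, with the tuning $V=0.001I_{15}$, $D=20I_3$ used by Melis et al. (2026). This tuning has spread one. With position measurements, Theorem 1 shows that the position and velocity errors tend to zero for every bounded ship acceleration. Any drift during a loss of excitation is therefore transient.

Now use bearings, and let the ship follow a figure eight on calm water:

$$
q(t)=5(\sin\omega t,\ \sin2\omega t,\ 0)^\top,\qquad p_0=20e_3 .
$$

Up to nonzero factors and additive constants, the functions $q_1^2$, $q_1q_2$, $q_2^2$ and $\hat q_1$ are $\cos2\omega t$, $\cos\omega t-\cos3\omega t$, $\cos4\omega t$ and $\cos\omega t$. Thus (9) holds, and an arbitrarily small vanishing sway makes the observer diverge.

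Projecting the estimate onto $\mathbf{SO}(3)$ does not remove the problem. Appendix 7.3 provides an error trajectory whose attitude component is $G=\varrho(t)(\pi_{e_3}+o(1))$, with $\varrho$ continuous and $|\varrho|\to\infty$. By linearity, we may take $\varrho\to+\infty$ and $x(0)$ arbitrarily small. In the coordinates of (6), the true attitude is $I_3$ and its estimate is $I_3-G$. The rotation nearest to this estimate tends to the unique maximizer of $-R_{11}-R_{22}$ on $\mathbf{SO}(3)$, namely $\operatorname{diag}(-1,-1,1)$. The projected heading is thus asymptotically wrong by $180^\circ$.

## 6. Conclusions

Without UO, the ambient Riccati observer can amplify its initial error without bound, even when its model and data are exact. For position outputs and $\kappa>1$, the worst-case exponents are determined by the spread of $V$, and a constant isotropic attitude weight in a block diagonal $V$ excludes divergence under bounded acceleration. For bearing outputs, every constant tuning is destabilized by some bounded motion. We have not settled the two endpoint cases of Corollary 1 or found the largest possible exponent for bearings.

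## 7. Appendix

### 7.1 Proof of Theorem 1

Fix $T$, and let $X=(p,v,G)$, $\eta=(\eta_p,\eta_v,H)$ be the terminal solution. Put $\tau=1+t$, $\sigma=\lambda_-+\lambda_+$ and $m=\sqrt{\lambda_-\lambda_+}$, so that $\sigma(1-2\alpha)=2m$. For $\lambda\in[\lambda_-,\lambda_+]$,

$$
\frac{(\lambda-m)^2}{\lambda}\le\sigma-2m=2\alpha\sigma .
$$

In both cases of Definition 1, the vector $\bar G=(0,0,G)$ therefore satisfies $|V^{-1/2}(V-mI)\bar G|^2\le2\alpha\sigma|G|^2$. Young's inequality gives

$$
\frac d{dt}|G|^2=2\eta^\top V\bar G\le2m\,\eta^\top\bar G+\frac{2\alpha}{\tau}|G|^2+\sigma\tau\,\eta^\top V\eta .
$$

Let $W=\tau^{-2\alpha}(|G|^2+\sigma\tau E_T)$. Since $\dot E_T=-\Theta$ and $E_T=-\eta^\top X$,

$$
\tau^{2\alpha}\dot W\le2m(\eta^\top\bar G+E_T)=-2m(\eta_p^\top p+\eta_v^\top v).
$$

The equations $\dot p=v+(V\eta)_p$ and $\dot\eta_v=-\eta_p$ yield

$$
\eta_v^\top v=\frac d{dt}(\eta_v^\top p)+\eta_p^\top p-\eta_v^\top(V\eta)_p .
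$$

For the position output, $|\eta|^2+|p|^2\le K\Theta$. Hence

$$
\frac d{dt}\big(W+2m\tau^{-2\alpha}\eta_v^\top p\big)\le K\Theta .
$$

Integrating and using (4), we obtain

$$
W(t)\le K|x(0)|^2+2m|\eta_v(t)||p(t)|,\qquad 0\le t\le T. \tag{11}
$$

At $t=T$ we have $\eta=0$ and $|G|=|\tilde\Gamma(T)|$. This proves the attitude bound, and no bound on the motion has been used.

Next fix $\delta\ge1$ and let $T\ge\delta+1$. Some $t\in[T-\delta-1,T-\delta]$ satisfies $\Theta(t)\le E_T(0)$. At that time the right side of (11) is at most $K|x(0)|^2$. Since $E_T$ is nonincreasing,

$$
E_T(T-\delta)\le K_\delta\,T^{2\alpha-1}|x(0)|^2. \tag{12}
$$

For $T\ge2$, Lemma 1, the attitude bound and (12) give $|\Lambda_T^{-1}x(T)|\le KT^{\alpha-1/2}|x(0)|$, with $\Lambda_T$ as in that lemma. The first two components are the position and velocity bounds. For $T\le2$, these bounds follow from (2), (4) and Gronwall's inequality. $\square$

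### 7.2 Proof of Theorem 2

Let $\rho=(\kappa-1)/(\kappa+1)$, so that $\alpha=\frac12-\frac12\sqrt{1-\rho^2}$. In the coordinates of (5), take

$$
V=\operatorname{diag}(I_6,\ I_9+\rho\,S_1\otimes S_0),\qquad S_0=\operatorname{diag}(1,-1,1),\quad S_1=\operatorname{diag}(1,0,-1).
$$

This matrix is diagonal with entries $1$ and $1\pm\rho$, so its condition number is $\kappa$.

**Step 1: growth of the attitude error.** Keep $p_B$ fixed, and let $Q_B$ be the rotation about $e_3$ through the angle

$$
\phi(t)=\frac\pi4\big(1-\tanh(M\sin\omega t)\big).
$$

The constants $M$ and $\omega$ are chosen below. Let $Q_T$ be constant, with columns $(e_1+e_3)/\sqrt2$, $e_2$ and $(e_3-e_1)/\sqrt2$. In the coordinates of (6), the attitude block of $V$ acts on $H=[h_1\ h_2\ h_3]$ by

$$
H\mapsto[\,h_1+\rho Sh_3\quad h_2\quad h_3+\rho Sh_1\,],\qquad S=Q_BS_0Q_B^\top,\quad S^2=I_3 .
$$

Put $\psi=\frac\rho2\cos2\phi$ and $\vartheta=\langle\cos^22\phi\rangle$. Then $\vartheta$ is independent of $\omega$ and tends to $1$ as $M\to\infty$. A shift by half a period reverses the sign of $\cos2\phi$ and preserves $\sin2\phi$. Consequently,

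$$
\langle\psi\rangle=0,\qquad\langle\psi^2\rangle=\frac{\rho^2\vartheta}4,\qquad\langle\psi S\rangle=\frac{\rho\vartheta}2\operatorname{diag}(1,-1,0).
$$

Choose a periodic function $b$ with $b^{(3)}=g\psi$, and set $p_T=b(t)e_1/(1+t)$.

Lemma 3 applies with $A_0X=(v,gGe_3,0)$, $A_1X=(0,-\ddot b\,Ge_1,0)$ and $C_1=0$. The matrix $N$ inserts the first two columns of $G$, and $L=N^\top$. Write $r=(r_1,r_2)$ and $\ell=(h_1,h_2)$. With $G_3$ denoting the third column, the system (15) becomes

$$
\begin{aligned}
\dot p&=v+\eta_p, & \dot v&=gG_3-\ddot b\,r_1+\eta_v, & \dot G_3&=h_3+\rho Sh_1,\\
\dot\eta_p&=p, & \dot\eta_v&=-\eta_p, & \dot h_3&=-g\eta_v .
\end{aligned}
$$

Elimination gives $\eta_v-\ddot\eta_v+\eta_v^{(4)}=\ddot b\,r_1-gG_3$, and then

$$
h_3-g^{-2}\big(h_3^{(2)}-h_3^{(4)}+h_3^{(6)}\big)=\psi r_1-\rho Sh_1. \tag{13}
$$

Integration by parts gives $\langle\ddot b\,\eta_v\rangle=\langle\psi h_3\rangle$. The map $\mathcal B$ in (16) therefore splits as

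$$
(r_1,h_1)\mapsto\big(h_1+\rho\langle Sh_3\rangle,\ h_1+\langle\psi h_3\rangle\big),\qquad(r_2,h_2)\mapsto(h_2,h_2).
$$

The second part has eigenvalues $0$ and $1$.

To solve (13), divide the $n$th Fourier coefficient of its right side by $1+g^{-2}((n\omega)^2+(n\omega)^4+(n\omega)^6)$. As $\omega\to0$, the mean square of $h_3-\psi r_1+\rho Sh_1$ thus tends to zero. The first part of $\mathcal B$ converges to the direct sum of the matrices

$$
\begin{bmatrix}k_j&1-\rho^2\\ \rho^2\vartheta/4&1-k_j\end{bmatrix},\qquad k_j=\frac{j\rho^2\vartheta}{2},\quad j\in\{1,-1,0\}.
$$

Their eigenvalues are

$$
\frac12\pm\frac12\sqrt{(1-j\rho^2\vartheta)^2+(1-\rho^2)\rho^2\vartheta}.
$$

Exactly one of these lies in $(0,\frac12)$, namely the smaller one for $j=1$. It is simple, and it tends to $\alpha$ as $\vartheta\to1$. A simple real eigenvalue remains real under small real perturbations. Taking $M$ large and then $\omega$ small, we obtain an eigenvalue $\beta'$ of $\mathcal B$ with

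$$
\max\Big(\beta,\ \alpha-\frac1{10}\Big)<\beta'<\frac12 .
$$

By Lemma 3(b), some error trajectory with $|x(0)|=1$ satisfies $|x(T)|\ge cT^{\beta'}$ for all large $T$. By Lemma 3(c), (12) and Theorem 1, its position component, velocity component and third attitude column are $O(T^{\alpha-1/2})$. The hypotheses of Lemma 3 are asymptotic, so such a trajectory also exists after any change of the target's path on a bounded time interval.

**Step 2: one short maneuver.** Fix a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi''|\le1$, and a point $s_0$ with $\varphi(s_0)\varphi'(s_0)\ne0$. Let $h=T^{-1/5}$ and $\theta\in(0,1)$. Add

$$
(\theta h)^2\,\varphi\Big(\frac{t-T}{\theta h}\Big)\,d
$$

to $p_T$, where $d\in\{e_1,e_2\}$ is chosen below. This adds at most one to the norm of the acceleration. Define

$$
z(s)=(z_p,z_v,z_G)=\frac{\Lambda_T^{-1}x(T+hs)}{|\Lambda_T^{-1}x(T)|},\qquad0\le s\le\theta .
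$$

The denominator is at least $cT^{\beta'-1/2}$. Since $\beta'>\alpha-1/10$, Step 1 shows that $z_p(0)$, $z_v(0)$ and $z_G(0)e_3$ are $o(1)$ as $T\to\infty$. We can therefore choose $d$ with $|z_G(0)d|\ge1/2$.

The rescaled error equation is

$$
z'=(z_v,\,-z_Ga,\,0)-(\Lambda_T^{-1}P\Lambda_T^{-1})C^\top z_p .
$$

By Lemma 1, its coefficients are bounded independently of $T$ and $\theta$. Successive integration gives $z_G=z_G(0)+O(\theta)$, then $z_v=O(\theta)+o(1)$, and then $z_p=O(\theta^2)+o(1)$. Substituting these estimates back into the equation yields

$$
\begin{aligned}
z_v(\theta s_0)&=-\theta\varphi'(s_0)\,z_G(0)d+O(\theta^2)+o(1),\\
z_p(\theta s_0)&=-\theta^2\varphi(s_0)\,z_G(0)d+O(\theta^3)+o(1).
\end{aligned}
$$

Fix $\theta$ small. For all large $T$, at time $T+h\theta s_0$,

$$
|\tilde\Gamma|\ge cT^{\beta'},\qquad|\tilde\nu|\ge cT^{\beta'-1/5},\qquad|\tilde\xi|\ge cT^{\beta'-2/5}.
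$$

**Step 3: repetition.** Suppose that $n-1$ maneuvers have been inserted. Steps 1 and 2 apply to the resulting motion. Since $\beta'>\beta$, we can insert the next maneuver, at least one time unit later, so that all three quantities in the theorem exceed $n$ for some unit initial error. Later maneuvers do not affect earlier errors.

The final motion is smooth and bounded. Along it, each of the three families of linear maps from $x(0)$ to a weighted error is unbounded. In finite dimension, the vectors on which such a family is bounded form a proper subspace. The conclusion holds outside these three subspaces. $\square$

### 7.3 Proof of Theorem 3

The attitudes are constant, so $V$ and $D$ remain constant in the coordinates of (6). Put $\xi_0=p_0-q$ and $\pi_0=\pi_{\xi_0/|\xi_0|}$. By (9), the components of the periodic vector $a=\ddot q-ge_3$ are linearly independent, and the direction of $\xi_0$ is not constant. This gives (7) for small $\epsilon$.

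**Step 1: the unobservable mode of the limiting motion.** A solution of $\dot X=AX$ has constant $G$ and

$$
p=-Gq+c_0+c_1t+\tfrac12gt^2Ge_3 .
$$

Suppose that $CX\equiv0$, with $\epsilon\ge0$ small. The line of sight has no limit as $t\to\infty$, so $Ge_3=c_1=0$. Then $p$ is periodic, and hence $p=\lambda(t)\xi_0$ for a scalar function $\lambda$. The third component shows that $\lambda$ is affine in $(q_1,q_2)$. The first component and (9) then show that $\lambda$ is constant. It follows that $X=\lambda N$, where

$$
N=(\xi_0,\ \dot\xi_0,\ \pi_{e_3}).
$$

Conversely, $\dot N=AN$ and $CN=-\epsilon\,\pi_yw/(1+t)$. Lemma 3 therefore applies with

$$
A_0=A,\qquad A_1=0,\qquad C_0X=\pi_0p,\qquad C_1N=-\epsilon\pi_0w,\qquad LX=\tfrac12\operatorname{tr}(\pi_{e_3}G).
$$

Moreover, if $\epsilon>0$ and $\pi_0w\not\equiv0$, then only the zero solution has zero output on $[0,\infty)$. By finite dimensionality, $(A,C)$ is then observable on some finite interval.

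**Step 2: the exponent.** The system (15) depends on $\epsilon$ and $r$ only through $\epsilon r$. Let $(Y^0,\eta^0)$ and $(Y^1,\eta^1)$ be its periodic solutions for $(\epsilon r,\ell)=(0,1)$ and $(1,0)$, respectively. Define

$$
f=\pi_0DC_0Y^0,\qquad m=\langle LV\eta^0\rangle .
$$

Neither depends on $w$ or $\epsilon$. For any two periodic solutions, one of them marked with a star, averaging the derivative of $\eta^\top Y^\star$ gives

$$
\ell\,\langle LV\eta^\star\rangle=\big\langle\eta^\top V\eta^\star+u^\top C_0Y^\star\big\rangle. \tag{14}
$$

Taking both equal to $(Y^0,\eta^0)$ shows that $m>0$. Taking the two different solutions in both orders and subtracting gives $\langle LV\eta^1\rangle=\langle f^\top w\rangle=k$. Hence

$$
\mathcal B=\begin{bmatrix}\epsilon k&m\\O(\epsilon^2)&1-\epsilon k\end{bmatrix}.
$$

For small $\epsilon$, this matrix has a real eigenvalue $\beta=\epsilon k+O(\epsilon^2)$.

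**Step 3: $f$ is not zero.** Suppose that $f\equiv0$. Since $D\succ0$, this means $C_0Y^0\equiv0$. The components of $\eta^0$ then satisfy

$$
\dot\eta_p=0,\qquad\dot\eta_v=-\eta_p,\qquad\dot H=\eta_va^\top .
$$

Periodicity and $\langle a\rangle=-ge_3\ne0$ force $\eta_p=\eta_v=0$. Thus $\eta^0$ and $V\eta^0$ are constant.

Now $Y^0=(p,v,G)$ satisfies $\dot Y^0=AY^0+V\eta^0-mN$. The periodic matrix $G$ has constant derivative, so it is constant. The other two equations give

$$
\ddot p=-G\ddot q+2m\dot q+\text{const}.
$$

The constant vanishes by periodicity, and so $p=-Gq+2m\hat q+c_0$.

On the other hand, $C_0Y^0=0$ means that $p=\lambda(t)\xi_0$. The third component again makes $\lambda$ affine in $(q_1,q_2)$. The first component then expresses $2m\hat q_1$ as a polynomial of degree at most two in $(q_1,q_2)$. This contradicts (9).

**Step 4: conclusion.** If $k>0$, then $\pi_0w\not\equiv0$, which completes the proof of the first claim. For small $\epsilon>0$ we have $\beta\in(0,\frac12)$, and Lemma 3(b) gives a trajectory with $|x(t)|\ge ct^\beta$ for large $t$. The initial errors for which $x=o(t^\beta)$ therefore form a proper subspace.

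By Lemma 3(c) and (4), every error trajectory has the form

$$
x(t)=\varrho(t)N(t)+O\big(1+|x(t)|/t\big)
$$

with $\varrho$ continuous. The vector $N$ is bounded, and its position and attitude components are bounded away from zero. Hence $\min(|\tilde\xi|,|\tilde\Gamma|)\ge c|x|$ whenever $t$ and $|x(t)|$ are large. This proves the second claim. $\square$

### 7.4 Technical Lemmas

**Lemma 1.** Consider the position output with $|a|\le\bar a$. For $T\ge1$, let

$$
\Lambda_T=\operatorname{diag}(T^{1/10}I_3,\ T^{3/10}I_3,\ T^{1/2}I_9).
$$

Every solution of (2) satisfies

$$
|\Lambda_T^{-1}X(T)|^2\le K\Big(\frac{|G(T)|^2}{T}+\int_{T-1}^T\Theta\,dt\Big).
$$

Moreover, $P(T)\preceq K\Lambda_T^2$. The constant depends only on $\bar a$, $P(0)$ and the spectral bounds of $V$ and $D$.

*Proof.* Denote the expression in parentheses by $\varepsilon^2$. On $[T-1,T]$, the $L^2$ norms of $p$ and $\eta$ are at most $K\varepsilon$, and $|G|\le K\sqrt T\varepsilon$. For $0\le s\le h:=T^{-1/5}$, integration of (2) gives

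$$
|p(T-s)-p(T)+sv(T)|\le K(h^2\sqrt T+\sqrt h)\,\varepsilon .
$$

The root mean square of $p$ on $[T-h,T]$ is at most $Kh^{-1/2}\varepsilon$. That of $p(T)-sv(T)$ on $[0,h]$ is at least $c(|p(T)|+h|v(T)|)$. Since $h^2\sqrt T=h^{-1/2}=T^{1/10}$, the first claim follows.

For the second claim, take $\eta(T)=\zeta$ and $X(T)=P(T)\zeta$. Then $X=P\eta$ at all times, and (3) gives

$$
\zeta^\top P(T)\zeta=X(0)^\top P(0)^{-1}X(0)+\int_0^T\Theta\,dt .
$$

Also $|G(T)|\le|G(0)|+K(T\int_0^T\Theta\,dt)^{1/2}$. The first claim now yields $|\Lambda_T^{-1}P(T)\zeta|^2\le K\zeta^\top P(T)\zeta$ for all $\zeta$. This is equivalent to $P(T)\preceq K\Lambda_T^2$. $\square$

The next lemma is a variant of the asymptotic integration theorem of Levinson (1948). We prove it in the form needed here.

**Lemma 2.** Consider

$$
\dot z=\big(\operatorname{diag}(0,F_h)+t^{-1}F(t)+O(t^{-2})\big)z
$$

with continuous coefficients. Suppose that $F$ is periodic and that the constant matrix $F_h$ has no eigenvalue on the imaginary axis. If $\langle F_{11}\rangle z_0=bz_0$ with $b$ real, then there is a solution $z=t^b((z_0,0)+o(1))$.

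*Proof.* The equations

$$
\dot U_{11}=F_{11}-\langle F_{11}\rangle,\qquad\dot U_{12}=-U_{12}F_h+F_{12},\qquad\dot U_{21}=F_hU_{21}+F_{21}
$$

have periodic solutions. Set $U_{22}=0$ and substitute $z=t^b(I+U/t)\zeta$. For large $t$,

$$
\dot\zeta=\operatorname{diag}\big(t^{-1}B,\ F_h+O(t^{-1})\big)\zeta+\mathcal R(t)\zeta,
$$

where $B=\langle F_{11}\rangle-bI$ and $\mathcal R=O(t^{-2})$.

Choose $\theta\in(0,1)$ such that no eigenvalue of $B$ has real part $-\theta$, and split the spectrum of $B$ along that line. The second diagonal block has an exponential dichotomy for large $t$, because exponential dichotomies persist under uniformly small perturbations (Coppel, 1978). The block diagonal system therefore has a Green function with $|\mathcal G(t,s)|\le K(s/t)^\theta$ for all large $s$ and $t$.

The constant vector $\zeta_0=(z_0,0)$ solves the block diagonal system. For large $t_0$, the map

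$$
\chi\mapsto\int_{t_0}^\infty\mathcal G(\cdot,s)\mathcal R(s)\big(\zeta_0+\chi(s)\big)\,ds
$$

is a contraction for the norm $\sup_{t\ge t_0}t^\theta|\chi(t)|$. Its fixed point gives the solution $\zeta=\zeta_0+O(t^{-\theta})$. $\square$

**Lemma 3.** Suppose that $V$ and $D$ are periodic, that

$$
A=A_0+t^{-1}A_1+t^{-2}A_2+O(t^{-3}),
$$

and that $C$ has an expansion of the same form. All coefficients are continuous and have a common period. Suppose that the solutions of $\dot X=A_0X$ with $C_0X\equiv0$ are exactly the functions $N(t)r$, where $N$ is a periodic matrix and $r$ is constant. Suppose also that a constant matrix $L$ satisfies $LA\equiv0$ and $LN\equiv I$. For constant $r$, consider

$$
\begin{aligned}
\dot Y&=A_0Y+A_1Nr+(I-NL)V\eta, & LY&=0,\\
\dot\eta&=-A_0^\top\eta+C_0^\top u, & u&=D(C_0Y+C_1Nr).
\end{aligned} \tag{15}
$$

(a) The vector $\ell=N^\top\eta$ is constant, and (15) has exactly one periodic solution for each $(r,\ell)$.

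(b) Using that solution, define the linear map

$$
\mathcal B(r,\ell)=\Big(\langle LV\eta\rangle,\ \ \ell+\big\langle N^\top(C_1^\top u-A_1^\top\eta)\big\rangle\Big). \tag{16}
$$

If $\mathcal B$ has an eigenvalue $\beta\in(0,\frac12)$, then for every $P(0)$ some solution of (1) satisfies $|x(t)|\ge ct^\beta$ for all large $t$.

(c) There is $\delta\ge1$ such that every solution of (1) satisfies, for large $T$,

$$
\operatorname{dist}\big(x(T),\operatorname{im}N(T)\big)\le K\big(E_T(T-\delta)^{1/2}+|x(T)|/T\big).
$$

*Proof.* (a) The identities $\dot N=A_0N$ and $C_0N=0$ give $\dot\ell=0$. On the invariant subspace $r=\ell=0$, complex solutions satisfy

$$
\frac d{dt}\operatorname{Re}(\eta^*Y)=\eta^*V\eta+(C_0Y)^*DC_0Y .
$$

For a Floquet solution whose multiplier has modulus one, $\eta^*Y$ is periodic. Hence $\eta=0$ and $C_0Y=0$. Then $Y\in\operatorname{im}N\cap\ker L=\{0\}$. There is therefore no multiplier of modulus one on this subspace, and (a) follows.

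(b) In (2), write $X=tNr+Y$ with $LY=0$, where $r$ now depends on time. This gives

$$
\begin{aligned}
\dot r&=t^{-1}(LV\eta-r),\\
\dot Y&=AY+t(A-A_0)Nr+(I-NL)V\eta,\\
\dot\eta&=-A^\top\eta+C^\top D(CY+tCNr).
\end{aligned}
$$

The limiting periodic system is (15) together with $\dot r=0$. In addition,

$$
\dot\ell=t^{-1}N^\top(C_1^\top u-A_1^\top\eta)+O\big(t^{-2}|(r,Y,\eta)|\big).
$$

By the proof of (a) and Floquet's theorem, a periodic, possibly complex, change of variables puts the system in the form of Lemma 2. Its first block of coordinates is $(r,\ell)$, and $\langle F_{11}\rangle=\mathcal B-I$. Taking real parts, we obtain a solution

$$
(r,Y,\eta)=t^{\beta-1}\big((r_0,Y_0(t),\eta_0(t))+o(1)\big),
$$

where $(r_0,Y_0,\eta_0)$ is the periodic solution associated with a real eigenvector of $\mathcal B$. Here $\eta_0\not\equiv0$, since otherwise (16) would map that eigenvector to zero.

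Extend the corresponding solution of (2) back to $t=0$. It satisfies $|X|=O(t^\beta)$ and $|\eta|=O(t^{\beta-1})$, so $\eta^\top X\to0$. By (3), for large $t$,

$$
-\eta^\top X=\int_t^\infty\Theta\,ds\ge ct^{2\beta-1}.
$$

The function $x=X-P\eta$ solves (1), and

$$
|\eta||x|\ge-\eta^\top x=-\eta^\top X+\eta^\top P\eta\ge ct^{2\beta-1}.
$$

Therefore $|x|\ge ct^\beta$.

(c) Let $\delta\ge1$ span at least 15 periods. By the Cayley–Hamilton theorem, the Gramian of $(A_0,C_0)$ on $[T-\delta,T]$, referred to time $T$, has kernel $\operatorname{im}N(T)$. This Gramian is continuous and periodic in $T$, with constant rank. It is therefore uniformly positive on the orthogonal complement of its kernel.

Let $X$ be the terminal solution, and let $X^0$ solve $\dot X^0=A_0X^0$ with $X^0(T)=x(T)$. Put $\varepsilon=E_T(T-\delta)^{1/2}+|x(T)|/T$. Gronwall's inequality gives $|X-X^0|\le K\varepsilon$ on $[T-\delta,T]$. Since $C-C_0=O(1/T)$ there, the $L^2$ norm of $C_0X^0$ is also at most $K\varepsilon$. The lower bound on the Gramian proves the claim. $\square$
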